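\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}

\DeclareMathOperator*{\E}{\mathbb{E}}
\newcommand{\opt}{\mathrm{Opt}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\size}{\operatorname{size}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}

\title{Efficient Conformal Prediction for Arbitrary Sequences\\ Reduces to the I.I.D.\ Case}
\author{Claude}
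\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that any method that builds small confidence sets from i.i.d.\ data can be converted into one that builds small confidence sets for arbitrary sequences. We work in the online model of Srinivas, with time horizon $T$, miscoverage rate $\alpha$, and volumes below a scale $w$ rounded up to $w$. Suppose that a predictor uses $n$ i.i.d.\ samples to cover a fresh sample with probability $0.9$. For every $\mu\ge2$ we turn it into a deterministic online algorithm that makes $O((\alpha T+n)\log(1/w)/\log\mu)$ mistakes on every sequence. Its sets are at most $\mu$ times the volume that the predictor guarantees for distributions on the best $(1-\alpha)$-fraction of the input. The space, the volume measure and the predictor are arbitrary.

As a consequence, one can compete with any family of sets of VC-dimension $d$ while making $O((\alpha T+d)\log(1/w)/\log\mu)$ mistakes. We prove that this is optimal in all parameters. The optimal tradeoff was previously known for intervals in $[0,1]$. In contrast to online classification, the Littlestone dimension plays no role.

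We also give an oracle-efficient algorithm for VC families, and a reduction for the supervised setting that allows adversarial features and labels. The latter pays an additive term that depends on the bit length of the features, and we show that some such dependence is necessary.
\end{abstract}

\tableofcontents

\section{Introduction}

A conformal predictor reads data points from a space $\cY$ and returns a confidence set for the next point. It is judged by its \emph{coverage}, the chance that the set contains that point, and by its \emph{efficiency}, the volume of the set. For i.i.d.\ data both can be guaranteed in wide generality. For instance, one can essentially match the smallest set with the required coverage in any family of bounded VC-dimension \citep{SN06,GSSV25}.

Much less is known for arbitrary sequences. The methods that follow \citet{GC21} achieve long-run coverage on every sequence, but they do not compete in volume with the best set in hindsight. \citet{Sri25} introduced a model for such guarantees and found the optimal tradeoff between volume and mistakes for intervals in $[0,1]$. That algorithm stretches an interval about its center, and its analysis relies on the geometry of the line. The paper leaves open what happens for unions of intervals, in higher dimensions, for other measures of size, and in the presence of features.

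There is reason to expect obstacles. In classification, even thresholds are easy to learn from i.i.d.\ data and impossible to learn from arbitrary sequences \citep{Lit88}. Behind the individual open problems is therefore one general question.
\begin{quote}
\it\centering
Which efficiency guarantees for i.i.d.\ data survive on arbitrary sequences?
\end{quote}
We show that every distribution-free guarantee survives, at the price that is already paid for intervals.

\paragraph{Problem statement.}
Let $\cY$ be a measurable space with a finite measure $\vol$, normalized so that $\vol(\cY)=1$. On each day $t\le T$ the algorithm plays a set $C_t\subseteq\cY$ and then sees $y_t$. It makes a \emph{mistake} if $y_t\notin C_t$. We write $S=(y_1,\dots,y_T)$. The algorithm knows $T$, a miscoverage rate $\alpha\in[0,1)$, a volume approximation $\mu>1$, and a scale lower bound $w\in(0,1/2]$, which \citet{Sri25} calls $\mathsf{minwidth}$. Throughout,
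\[
k=\lfloor\alpha T\rfloor,\qquad L=\frac{\log(1/w)}{\log\mu}.
\]
For a family $\cC$ of sets, the benchmark is
\[
\opt^{\cC}_S(\alpha)=\inf\{\vol(C):\ C\in\cC\text{ misses $y_t$ on at most $k$ days}\},
\]
taken to be $1$ if there is no such set.\footnote{All sets, predictors and algorithms are measurable, and all families are countable. This loses nothing for the usual geometric families. Their members are pointwise limits of members with rational parameters, and restricting to those leaves the benchmark unchanged.}

We also compete with prediction methods. A \emph{soft set} is a function $f:\cY\to[0,1]$, where $f(y)$ is the probability that a random set contains $y$. Its volume is $\vol f=\int f$. A \emph{predictor} $P$ with sample size $n\ge1$ maps each $B\in\cY^n$ to a soft set $P(B)$, with $P(B)(y)$ jointly measurable. It has \emph{coverage} $\beta$ if
\[
\E_{B\sim Q^n,\ y\sim Q}\big[P(B)(y)\big]\ge\beta\qquad\text{for every finitely supported distribution }Q.
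\]
Every standard conformal predictor with miscoverage rate $1-\beta$ has this property. The benchmark is the volume that $P$ guarantees on i.i.d.\ data once $k$ outliers are removed:
\begin{equation}\label{eq:optP}
\opt^P_S(\alpha)=\min_{G\subseteq[T],\ |G|\ge T-k}\ \ \max_{Q\text{ on }\{y_t\,:\,t\in G\}}\ \ \E_{B\sim Q^n}\big[\vol P(B)\big].
\end{equation}
For example, let $P$ return the interval spanned by $n=19$ samples from $[0,1]$. It has coverage $0.9$, and $\opt^P_S(\alpha)$ is at most the length of the best interval in hindsight.

\subsection{Results}

\paragraph{Results for arbitrary predictors.}
Our main result is a black-box reduction.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]\label{thm:intro-main}
Let $P$ be any predictor with sample size $n$ and coverage $0.9$, and let $\mu\ge2$. There is a deterministic algorithm that, on every sequence $S$, plays sets of volume at most
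\[
\mu\max\{\opt^P_S(\alpha),\,w\}
\]
and makes $O\big((\alpha T+n)\,L\big)$ mistakes.
\end{theorem}

The interval predictor above recovers the upper bound of \citet{Sri25}. More generally, a predictor with coverage $\beta$ can be used for every $\mu>1/\beta$. It follows that the families against which one can compete are exactly the same for i.i.d.\ data and for arbitrary sequences (Corollary~\ref{cor:equiv}).

The core of the reduction is Algorithm~\ref{alg:swap}. For a tuple $D$, let $D_{-j}$ be $D$ with its $j$th entry deleted. A predictor $R$ with sample size $N$ has \emph{leave-one-out coverage} $\beta$ if
\begin{equation}\label{eq:loo}
\frac1{N+1}\sum_{j=1}^{N+1}R(D_{-j})(D_j)\ge\beta\qquad\text{for all }D\in\cY^{N+1}.
\end{equation}
For symmetric $R$ this is the usual validity under exchangeability. Put $v(B)=\max\{\vol R(B),w\}$. Starting from $m_0\equiv1$, define functions $m_i$ on $\cY^N$ and $g_i$ on $\cY^{N+1}$ by
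\begin{equation}\label{eq:densities}
g_i(D)=\frac1{N+1}\sum_{j=1}^{N+1}\frac{m_i(D_{-j})}{v(D_{-j})}\,R(D_{-j})(D_j),
\qquad
m_{i+1}(B)=\int g_i(B,y)\,dy .
\end{equation}
These functions do not depend on the input. The algorithm remembers only a counter and a tuple $B$ of at most $N$ past points. Once $B$ is full, each mistake adds one point and evicts one point.

\begin{algorithm}[ht]
\caption{Swap Algorithm for Online Conformal Prediction}\label{alg:swap}
\begin{algorithmic}[1]
\REQUIRE predictor $R$ with sample size $N$, parameters $\mu$ and $w$, initial counter $r$
\STATE for $0\le j\le N$, let $u_j(b_1,\dots,b_j)$ be the integral of $m_r$ over its last $N-j$ arguments
\STATE $B\leftarrow$ the empty tuple, \ $i\leftarrow r$
\FOR{each day $t$}
  \IF{$B$ has $j<N$ entries}
    \STATE \textbf{play} $\{y:\ u_{j+1}(B,y)>u_j(B)/(\mu w)\}$
    \STATE on a mistake, append $y_t$ to $B$
  \ELSE
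    \STATE \textbf{play} $\{y:\ g_{i-1}(B,y)>m_i(B)/(\mu\,v(B))\}$
    \STATE on a mistake, set $D\leftarrow(B,y_t)$, then $i\leftarrow i-1$, then $B\leftarrow$ the $D_{-j}$ that minimizes $m_i/v$
  \ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Results for families of bounded VC-dimension.}
Applying the reduction to the predictor that returns a smallest set containing the sample gives the optimal tradeoff in terms of the VC-dimension.

\begin{theorem}[Informal version of Corollary~\ref{cor:vc} and Theorem~\ref{thm:lower}]
Let $\mu\ge2$. For every family $\cC$ of VC-dimension $d$, a deterministic algorithm plays sets of volume at most $\mu\max\{\opt^{\cC}_S(\alpha),w\}$ on every day and makes $O((\alpha T+d)L)$ mistakes. If $w\le1/(18\mu)$, then for some family of VC-dimension at most $d$, every algorithm with this volume guarantee makes $\Omega(\min\{T,(\alpha T+d)L\})$ mistakes, even if it is randomized.
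\end{theorem}

This covers unions of $m$ intervals ($d=2m$), balls and boxes in $\mathbb{R}^p$ ($d=O(p)$), and ellipsoids ($d=O(p^2)$), under any finite measure of size. The factor multiplying $\alpha T$ is the same as for a single interval, and the family contributes only a term independent of $T$.

The sets we play need not belong to $\cC$, and we do not claim that \eqref{eq:densities} can be evaluated quickly. For VC families we give a second, randomized algorithm that only needs an oracle for the offline problem, with $O((\alpha T+d\log(1/w))L)$ expected mistakes (Theorem~\ref{thm:oracle}).

\paragraph{Results for the supervised setting.}
Now a feature $x_t$ is revealed before $C_t$ is chosen. We compare the average size of our sets with the average size of a predictor's sets on the same features.

\begin{theorem}[Informal version of Theorem~\ref{thm:features}]
Suppose the features are $b$-bit strings, and let $\mu\ge300$. For every predictor with sample size $n$ and coverage $0.9$, a deterministic algorithm is $\mu$-competitive with it in average size on every sequence of features and labels, and makes
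\[
O\Big(\big(\alpha T+n\log T\cdot(b+\log(nT/w))\big)\,L\Big)\quad\text{mistakes.}
\]
\end{theorem}

The same holds against any class of feature-dependent sets of VC-dimension $d$, with $n=O(d)$ and a further factor $3$ in volume (Corollary~\ref{cor:features-vc}). If $b$ is unrestricted, nothing nontrivial is possible even for $d=1$ (Proposition~\ref{prop:features-lower}).

\subsection{Technical Overview}

\paragraph{Contrast to discretization.}
A natural approach is to list finitely many sets so that each member of $\cC$ lies inside a listed set of similar volume, and to treat the listed sets as experts. This works for many geometric families. But the length of such a list is not bounded in terms of the VC-dimension and the accuracy, as lines in finite projective planes show \citep{BKMS21}. A black-box predictor offers nothing to discretize at all.

\paragraph{An entropy argument.}
The intuition for Algorithm~\ref{alg:swap} is as follows. Suppose all the volumes $v(B)$ equal $v$. An adversary who can escape every set of volume $\mu v$ can draw its next point from a region at least that large. That point adds at least $\log(\mu v)$ to the differential entropy of our memory. By \eqref{eq:loo}, a $\beta$-fraction of the stored points can be located from the others to within volume $v$. Evicting one of them removes at most $\log(v/\beta)$. So each mistake raises the entropy by $\log(\beta\mu)$. The entropy of the full memory starts above $N\log w$ and never exceeds $0$, which leaves room for about $N\log(1/w)/\log(\beta\mu)$ mistakes.

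The functions $m_i$ turn this into a proof. They are the densities of the reversed process, which inserts a point drawn from $R(B)$ and deletes a random entry. The potential $m_i(B)/v(B)$ falls by a factor $\beta\mu$ at each mistake, \emph{however the volume $v(B)$ changes}. So the algorithm never has to guess the scale of the optimum or restart. This is why $L$ appears only once in the bound.

\paragraph{Handling outliers.}
The memory is chosen adversarially, but it contains at most $k$ outliers. From $P$ we build a predictor $R$ with sample size $O(k+n)$ that discards up to $k$ points and averages $P$ over resamples of the rest. Its volume is at most $\opt^P_S(\alpha)$ on every possible memory, and symmetrization gives \eqref{eq:loo}.

\paragraph{Challenges with features.}
The entropy argument fails with features, since an evicted feature carries information away. Instead we use that a majority vote of $P$ on $O(n\log T)$ suitable input points covers all but $k$ points of the input. We would like to treat each such vote as an expert, but the right one is indexed by points that have not arrived yet and have prior mass zero. So we add atoms to the prior as the points arrive. Few points, as measured by volume, would raise the total weight noticeably if added. We cover those points outright and never add them.

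\subsection{Related Work}

\paragraph{Efficiency for i.i.d.\ data.}
See \citet{VGS05} for conformal prediction and its leave-one-out formulation. Minimum-volume sets in VC families are studied by \citet{SN06} and \citet{GSSV25}. Theorem~\ref{thm:intro-main} takes distribution-free guarantees of this kind as its input.

\paragraph{Online conformal prediction.}
The closest work is \citet{Sri25}. We take from it the model, the doubling search used in Theorems~\ref{thm:oracle} and~\ref{thm:features}, and the $\alpha TL$ part of the lower bound. \citet{LDO26} derive long-run coverage from regret bounds. \citet{GKMS26} and \citet{Liu26} combine coverage on every sequence with efficiency on i.i.d.\ sequences. \citet{YZYW26} bound regret against comparators with a sublinear mistake budget, for convex losses or for losses monotone in one scalar parameter. To our knowledge, no earlier work gives a competitive volume guarantee on arbitrary sequences for general predictors or general VC families.

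\paragraph{VC-dimension in online learning.}
VC-dimension governs online classification when the adversary must draw from distributions of bounded density \citep{HRS24}. It also governs a model of set learning with precision and recall feedback \citep{CMMS26}. Our adversary is unrestricted, and the relaxation is that the algorithm may use more volume.

\paragraph{Techniques.}
Swapping one point to improve a potential by a constant factor is familiar from barycentric spanners \citep{AK08}, where the potential is a determinant. The functions \eqref{eq:densities} supply such a potential for an arbitrary predictor. Padding the input with synthetic points, as in Theorem~\ref{thm:oracle}, follows \citet{KK05}, \citet{HHSY22} and \citet{BDGR22}. Section~\ref{sec:features} uses exponential weights \citep{FS97} and the minimax construction of sample compression schemes \citep{DMY16}.

\section{Algorithmic Guarantees for Arbitrary Predictors}

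We first analyze Algorithm~\ref{alg:swap}. Its mistake bound does not depend on the length of the sequence. We use Markov's inequality in the following form: if $f\ge0$ is integrable and $a>0$, then $\{y:f(y)>\frac1a\int f\}$ has volume at most $a$. This holds also when $\int f=0$.

\begin{theorem}[Swap Algorithm Guarantee]\label{thm:swap}
Let $R$ have sample size $N$ and leave-one-out coverage $\beta$, and suppose $\gamma:=\beta\mu>1$. There is a deterministic algorithm that makes at most
\[
(N+1)\,\frac{\log(1/w)}{\log\gamma}
\]
mistakes on every sequence. Each set it plays has volume at most $\mu w$, or at most $\mu\,v(B)$ for a tuple $B$ of inputs from $N$ distinct earlier days.
\end{theorem}

\begin{proof}
If $\gamma\ge1/w$, then $\mu w\ge1$ and we always play $\cY$. Otherwise let $M=\lfloor(N+1)\log(1/w)/\log\gamma\rfloor$, so that $M\ge N+1$, and run Algorithm~\ref{alg:swap} with $r=M+1-N$.

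The functions in \eqref{eq:densities} are nonnegative, measurable and bounded, since $v\ge w$. Integrating the $j$th term of $g_i$ over $D_j$ first, and using $\vol R\le v$, gives $\int m_{i+1}=\int g_i\le\int m_i$. Hence $u_0=\int m_r\le1$. The volume bounds follow from Markov's inequality, because
\[
\int u_{j+1}(B,y)\,dy=u_j(B)\qquad\text{and}\qquad\int g_{i-1}(B,y)\,dy=m_i(B).
\]

Now we count mistakes. Each of the first $N$ mistakes satisfies $u_{j+1}(B,y_t)\le u_j(B)/(\mu w)$. So when the memory fills up, the potential $\Phi=m_i(B)/v(B)$ satisfies
\[
\Phi=\frac{u_N(B)}{v(B)}\le\frac{(\mu w)^{-N}}{w}\le\gamma^{-N}w^{-(N+1)}.
\]
Consider a later mistake, with $D=(B,y_t)$. The new potential is $\Phi'=\min_j m_{i-1}(D_{-j})/v(D_{-j})$. By \eqref{eq:loo} and \eqref{eq:densities}, and because $y_t$ was not covered,
\[
\beta\,\Phi'\ \le\ g_{i-1}(D)\ \le\ \frac{m_i(B)}{\mu\,v(B)}\ =\ \frac{\Phi}{\mu}.
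\]
Thus $\Phi'\le\Phi/\gamma$. If the counter ever reached $0$, we would have
\[
1\le\frac{m_0(B)}{v(B)}=\Phi\le\gamma^{-(N+r)}w^{-(N+1)}=\gamma^{-(M+1)}w^{-(N+1)}<1 .
\]
So the counter stays positive. The algorithm is therefore well defined on every day, and it makes at most $N+r-1=M$ mistakes.
\end{proof}

The next lemma supplies the predictor $R$. It converts i.i.d.\ coverage to leave-one-out coverage, and it makes the volume insensitive to $k$ outliers.

\begin{lemma}[Robust Leave-One-Out Predictor]\label{lem:robust}
Let $P$ have sample size $n$ and coverage $\beta$, and let $0<\delta<\beta$. Put
\begin{equation}\label{eq:s}
s=\left\lceil\frac{2k}{\delta}+\frac{100\,n\ln(2/\delta)}{\delta^2}\right\rceil .
\end{equation}
There is a predictor $R$ with sample size $2s-1$ and leave-one-out coverage $\beta-\delta$ such that, for every sequence $S$ and every tuple $B$ of inputs from distinct days of $S$, we have $\vol R(B)\le\opt^P_S(\alpha)$.
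\end{lemma}

\begin{proof}
Averaging $P$ over the orderings of its sample changes neither its coverage nor \eqref{eq:optP}, so assume that $P$ is symmetric. For $A=(a_1,\dots,a_s)$ and $J\subseteq[s]$ with $|J|\ge s-k$, let $Q_J$ be the empirical distribution of $(a_j)_{j\in J}$. Among the soft sets $\E_{B'\sim Q_J^n}[P(B')]$, let $f_A$ be the one of least volume, breaking ties by a fixed order on the sets $J$. The coverage of $P$ on the chosen $Q_J$ gives
\begin{equation}\label{eq:train}
\frac1s\sum_{j=1}^sf_A(a_j)\ \ge\ \beta\,\frac{s-k}{s}\ \ge\ \beta-\frac\delta2 .
\end{equation}
Define $R(B)$ as the average of $f_A$ over all ordered choices $A$ of $s$ distinct positions of $B$.

For the volume, let $G$ attain the minimum in \eqref{eq:optP}. In each $A$, at least $s-k$ entries come from days in $G$. These entries form an allowed set $J$, so $\vol f_A\le\opt^P_S(\alpha)$. The same bound holds for the average $R(B)$.

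For the coverage, fix $D\in\cY^{2s}$. Permute it uniformly at random and call the two halves $A$ and $A'$. The left side of \eqref{eq:loo} equals $\E[\frac1s\sum_jf_A(a'_j)]$. Let $\mathcal F$ consist of the soft sets $P(B')$, where $B'$ is a multiset of $n$ entries of $D$, with repetition allowed. This family does not depend on the permutation, and
\[
|\mathcal F|\le\binom{2s+n-1}{n}\le(3es/n)^n.
\]
Since $f_A$ is a convex combination of members of $\mathcal F$,
\[
\E\Big[\frac1s\sum_j\big(f_A(a_j)-f_A(a'_j)\big)\Big]
\le\E\Big[\max_{f\in\mathcal F}\frac1s\sum_j\sigma_j\big(f(a_j)-f(a'_j)\big)\Big]
\le\sqrt{\frac{2n\ln(3es/n)}{s}} .
\]
Here the $\sigma_j$ are independent uniform signs, which may be inserted because exchanging $a_j$ with $a'_j$ preserves the distribution. The last step is the standard bound $\sqrt{2s\ln W}$ on the expected maximum of $W$ sums of $s$ random signs with coefficients in $[-1,1]$.

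The function $\ln(3ex)/x$ decreases for $x\ge1$. Also $s/n\ge x_0:=100\,\delta^{-2}\ln(2/\delta)$, and $\ln(3ex_0)\le12\ln(2/\delta)$. So the square root is at most $\delta/2$. Together with \eqref{eq:train}, this gives leave-one-out coverage $\beta-\delta$.
\end{proof}

\begin{theorem}[Reduction to the I.I.D.\ Case]\label{thm:main}
Let $P$ have sample size $n$ and coverage $\beta$. Let $\delta>0$ satisfy $\gamma:=(\beta-\delta)\mu>1$, and let $s$ be as in \eqref{eq:s}. There is a deterministic algorithm that, on every sequence $S$ of length $T$, satisfies
\[
\vol(C_t)\le\mu\max\{\opt^P_S(\alpha),w\}\quad\text{for all }t,
\qquad
\sum_{t=1}^T\mathbf 1\{y_t\notin C_t\}\le2s\,\frac{\log(1/w)}{\log\gamma}.
\]
For $\beta=0.9$, $\delta=0.1$ and $\mu\ge2$, the number of mistakes is $O((\alpha T+n)L)$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:swap} to the predictor of Lemma~\ref{lem:robust}. For the last claim, $s=O(k+n)$ and $\gamma=0.8\mu\ge\sqrt\mu$.
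\end{proof}

The converse reduction is easy, so the two settings admit the same families. No bound on the VC-dimension is assumed here.

\begin{corollary}[Equivalence of the Two Settings]\label{cor:equiv}
For any family $\cC$, the following are equivalent.
\begin{enumerate}
\item[(a)] For every $\varepsilon\in(0,1)$, some predictor has coverage $1-\varepsilon$, and has expected volume at most $\vol(C)+\varepsilon$ on each finitely supported distribution inside each $C\in\cC$.
\item[(b)] For every $\mu>1$ and $w$ there is a constant $c$ such that, for all $\alpha$ and $T$, some deterministic algorithm plays sets of volume at most $\mu\max\{\opt^{\cC}_S(\alpha),w\}$ and makes at most $c(\alpha T+1)$ mistakes on every sequence $S$.
\end{enumerate}
\end{corollary}

\begin{proof}
Assume (a). Choose $\varepsilon$ so small that $\mu'=\mu/(1+\varepsilon/w)$ satisfies $(1-2\varepsilon)\mu'>1$. The corresponding predictor has $\opt^P_S(\alpha)\le\opt^{\cC}_S(\alpha)+\varepsilon$. Theorem~\ref{thm:main} with $\mu'$ and $\delta=\varepsilon$ gives (b).

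Assume (b), and take $\mu=1+\varepsilon/2$, $w=\varepsilon/4$, $\alpha=0$ and $T\ge c/\varepsilon$. Run the algorithm on $T$ samples from $Q$, and output $C_t$ for a uniformly random $t$. Since $y_t$ is independent of $C_t$, the coverage is at least $1-c/T\ge1-\varepsilon$. If $Q$ is supported in $C$, the volume is at most $\mu\max\{\vol(C),w\}\le\vol(C)+\varepsilon$.
\end{proof}

\section{Algorithmic Guarantees for Families of Bounded VC-Dimension}

We use the following known sampling bound. It is the theorem of \citet{LLS01}, in the form of a relative $(p,1/2)$-approximation \citep{HS11}.

\begin{fact}\label{fact:vc}
There is an absolute constant $c_0$ with the following property. Let $\cC$ have VC-dimension at most $d$, where $d\ge1$. Let $p\in(0,1/2]$, and let $Q_n$ be the empirical distribution of $n\ge c_0d\log(1/p)/p$ samples from a distribution $Q$. With probability at least $1-p/2$,
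\[
|Q_n(C)-Q(C)|\le\tfrac12\max\{Q(C),p\}\qquad\text{for all }C\in\cC.
\]
\end{fact}

Apply this to the complements of the sets in $\cC$. With probability at least $1-p/2$, every member of $\cC$ that contains the sample has $Q$-measure at least $1-p/2$. So a predictor with this sample size has coverage $1-p$ if it always returns either $\cY$ or a member of $\cC$ containing its sample.

\begin{corollary}[Algorithm for VC Families]\label{cor:vc}
Let $\cC$ have VC-dimension at most $d$, where $d\ge1$, and let $\mu>1$. There is a deterministic algorithm that, on every sequence $S$, plays sets of volume at most $\mu\max\{\opt^{\cC}_S(\alpha),w\}$ and makes $O((\alpha T+d)L)$ mistakes. The hidden constant is absolute for $\mu\ge2$, and polynomial in $1/(\mu-1)$ for $\mu<2$.
\end{corollary}

\begin{proof}
Let $p=(1-\mu^{-1/2})/3$ and $n=\lceil c_0d\log(1/p)/p\rceil$. If no member of $\cC$ contains $B$, let $P(B)=\cY$. Otherwise let $u(B)$ be the infimum volume of such members. Let $P(B)$ be the first of them, in a fixed enumeration, with volume at most $\max\{u(B),w\}/(1-p)$. Then $P$ has coverage $1-p$, and
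\[
\opt^P_S(\alpha)\le\max\{\opt^{\cC}_S(\alpha),w\}/(1-p).
\]
Apply Theorem~\ref{thm:main} with $\delta=p$ and with $(1-p)\mu$ in place of $\mu$. Here $\gamma=(1-2p)(1-p)\mu\ge(1-3p)\mu=\sqrt\mu$.
\end{proof}

We next give an algorithm that only solves offline problems. For a finite multiset $A$, let $F_v(A)$ be the largest number of points of $A$ in a member of $\cC\cup\{\emptyset\}$ of volume at most $v$. We write $A+y$ for $A$ with $y$ added. For unions of intervals, $F_v$ is computable in polynomial time by dynamic programming, as in \citet{GSSV25}.

\begin{theorem}[Oracle-Efficient Algorithm]\label{thm:oracle}
Let $\cC$ have VC-dimension at most $d$, where $d\ge1$, and let $\mu\ge4$. There is a randomized algorithm that, on every sequence $S$, has expected volume at most $\mu\max\{\opt^{\cC}_S(\alpha),w\}$ on each day and makes $O((\alpha T+d\log(1/w))L)$ mistakes in expectation. Each day it draws $O(d\log(1/w)/w)$ samples from $\vol$. It decides whether a given point is in $C_t$ with $O(1+L)$ evaluations of functions $F_v$ on these samples, the past inputs and that point.
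\end{theorem}

\begin{proof}
First fix a volume $v\le1/2$. Let $N=\lceil c_0d\log(1/v)/v\rceil$, and let $Z^j$ be the multiset of the first $j$ terms of an i.i.d.\ sequence from $\vol$. Fact~\ref{fact:vc} with $p=v$ gives $\E F_v(Z^N)\le2vN$. Given the multiset $A$ of past inputs, draw $J$ uniformly from $\{0,\dots,N-1\}$ and play
\[
\{y:\ F_v(A+Z^J+y)>F_v(A+Z^J)\}.
\]
Adding a point raises $F_v$ by $0$ or $1$. So, with $\Psi(A)=\E F_v(A+Z^J)$, this set contains $y$ with probability $\Psi(A+y)-\Psi(A)$. Integrating over $y$ amounts to drawing one more sample. The expected volume therefore telescopes:
\[
\frac1N\sum_{j=0}^{N-1}\E\big[F_v(A+Z^{j+1})-F_v(A+Z^j)\big]=\frac{\E F_v(A+Z^N)-F_v(A)}{N}\le\frac{\E F_v(Z^N)}{N}\le2v .
\]
The coverage telescopes as well. If this rule is used throughout a prefix $A$ of the input, the expected number of covered points is
\begin{equation}\label{eq:hits}
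\Psi(A)-\Psi(\emptyset)\ge F_v(A)-2vN .
\end{equation}

Now let $\theta=\sqrt\mu\ge2$ and $v_i=w\theta^i$. On each day take the least $i\ge1$ such that $\theta v_i\ge1$ or $F_{v_i}(A)\ge|A|-k$. Play $\cY$ if $\theta v_i\ge1$, and otherwise use the rule above with $v=v_i$. By minimality, $v_{i-1}\le\max\{\opt^{\cC}_S(\alpha),w\}$. The expected volume is at most $\theta v_i=\mu v_{i-1}$, as required.

For each $i$ with $\theta v_i<1$, apply \eqref{eq:hits} to the prefix before the last day on which $i$ is used. The days that use $i$ contribute at most $k+1+O(d\log(1/w))$ expected mistakes. There are at most $2L$ such indices.
\end{proof}

\section{Algorithmic Guarantees for the Supervised Setting}\label{sec:features}

Let $\cX$ be a finite set of features and let $\cZ=\cX\times\cY$. On day $t$ the algorithm sees $x_t$, plays $C_t\subseteq\cY$, and then sees $y_t$. The input $S$ is an arbitrary sequence of pairs $z_t=(x_t,y_t)$. For a soft set $f$ on $\cZ$, define
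\[
\size_S(f)=\frac1T\sum_{t=1}^T\int f(x_t,y)\,dy .
\]
For a finite collection $\cP$ of predictors on $\cZ$, let $\opt^{\cP}_S(\alpha)$ be the minimum over $P\in\cP$ of \eqref{eq:optP}, with $z_t$ in place of $y_t$ and $\size_S$ in place of $\vol$. For example, suppose $P$ keeps the pairs whose nonconformity score is at most the largest of $n=9$ sampled scores. Then the benchmark is the average size given by the best score threshold in hindsight.

\begin{theorem}[Reduction with Features]\label{thm:features}
Let every predictor in $\cP$ have sample size $n$ and coverage $0.9$. Let $\mu\ge300$ and $T\ge2$. There is a deterministic algorithm that, on every sequence $S$, has average volume at most $\mu\max\{\opt^{\cP}_S(\alpha),w\}$ and makes
\[
O\left(\Big(\alpha T+\log|\cP|+n\log T\cdot\log\frac{nT|\cX|}{w}\Big)\,L\right)\quad\text{mistakes.}
\]
\end{theorem}

The first step is to represent the benchmark by a few input points. Let $m=\lceil4\ln(2T)\rceil$. The \emph{vote} of $P$ on $B_1,\dots,B_m\in\cZ^n$ is the set $\{z:\frac1m\sum_iP(B_i)(z)\ge\frac12\}$.

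\begin{lemma}[Small Votes]\label{lem:vote}
For every set $A$ of days there is a set $e^\star\subseteq\cZ$ that misses $z_t$ for at most $k$ days $t\in A$ and has $\size_S(e^\star)\le4\opt^{\cP}_S(\alpha)$. It is either empty, or the vote of some $P\in\cP$ on tuples of points from $\{z_t:t\in A\}$.
\end{lemma}

\begin{proof}
Let $P$ and $G$ attain $\opt=\opt^{\cP}_S(\alpha)$, and let $E=\{z_t:t\in A\cap G\}$. If $E$ is empty, take $e^\star=\emptyset$. Otherwise let $\mathcal M$ be the compact convex set of distributions of $B\in E^n$ under which $\E\size_S(P(B))\le\opt$. For every distribution $Q$ on $E$, the distribution $Q^n$ lies in $\mathcal M$ and has coverage at least $0.9$ on $Q$. By the minimax theorem, one member of $\mathcal M$ satisfies $\E P(B)(z)\ge0.9$ for all $z\in E$.

Draw $B_1,\dots,B_m$ independently from it. By Hoeffding's inequality, the vote misses some point of $E$ with probability at most $T\exp(-0.32m)<1/2$. By Markov's inequality, $\frac1m\sum_i\size_S(P(B_i))\le2\opt$ with probability at least $1/2$, and in that case the vote has size at most $4\opt$. So some vote contains $E$ and has the required size.
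\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:features}]
\emph{Experts and their prior.} Let $s=nm$. Let $I$ consist of the pairs $(P,\iota)$ with $P\in\cP$ and $\iota:[s]\to[s]$, together with one null index. An \emph{expert} is an element $e$ of $I\times\cZ^s$. The expert $((P,\iota),\zeta_1,\dots,\zeta_s)$ stands for the vote of $P$ on $(\zeta_{\iota(1)},\dots,\zeta_{\iota(s)})$, cut into $m$ blocks of length $n$. Experts with the null index stand for $\emptyset$.

Let $\pi$ be the product of the uniform distribution on $\cX$ with $\vol$, and let $\kappa=w/(T|\cX|)$. For a set $A$ of days, define a measure on $\cZ^s$ by
\[
\Pi_A=\sum_{j=0}^s\kappa^j\sum_{t_1<\dots<t_j\in A}\delta_{z_{t_1}}\otimes\dots\otimes\delta_{z_{t_j}}\otimes\pi^{s-j},
\]
where $\delta_z$ is the point mass at $z$. Adding to $A$ a later day with input $z$ increases this measure by $\kappa\,\Pi_A^z$. Here $\Pi_A^z$ consists of the terms of $\Pi_A$ with $j<s$, with the first factor $\pi$ in each replaced by $\delta_z$. Hence
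\begin{equation}\label{eq:prior}
\int\Pi_A^z\,d\pi(z)\le\Pi_A .
\end{equation}
Integrals over experts will use these measures times the counting measure on $I$.

\smallskip
\emph{One phase.} Put $\Lambda=k+\ln|I|+s\ln(1/\kappa)+1$. A phase has a volume budget $V$ and a price $\lambda=\Lambda/V$. It maintains a set $A$ of \emph{admitted} days, initially empty, and a cumulative loss $\Loss(e)$ for every expert, initially zero. Let $W=\int\exp(-\Loss/2)\,d\Pi_A$. Day $t$ proceeds as follows.
\begin{enumerate}
\item Define $U_t=\{z:\ \kappa\int\exp(-\Loss/2)\,d\Pi_A^z>W/T\}$.
\item Expert $e$ proposes the set $e_t=\{y:(x_t,y)\in e\}$. If this set has volume above $1/\lambda$, it proposes $e_t=\emptyset$ instead.
\item Let $q_t(y)$ be the probability that $y\in e_t$ when $e$ is drawn from $W^{-1}\exp(-\Loss/2)\,d\Pi_A$. Play
\[
C_t=\{y:\ q_t(y)\ge1/2\}\ \cup\ \{y:\ (x_t,y)\in U_t\}.
\]
\item Admit day $t$ if $z_t\notin U_t$. Increase $\Loss(e)$ by
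\[
\ell_t(e)=\mathbf 1\{t\text{ is admitted and }y_t\notin e_t\}+\lambda\vol(e_t)\ \in\ [0,2].
\]
\end{enumerate}
Let $\bar\ell_t$ be the mean of $\ell_t$ under the distribution in step 3. The phase ends as soon as the sum of $\bar\ell_t$ over its days exceeds $6\Lambda$.

By \eqref{eq:prior} and Markov's inequality, $\pi(U_t)\le\kappa T$. So the second part of $C_t$ has volume at most $|\cX|\,\pi(U_t)\le w$. The first part has volume at most $2\int q_t\le2\bar\ell_t/\lambda$. On a mistake the day is admitted and $q_t(y_t)<1/2$, so $\bar\ell_t\ge1/2$. Over the phase, $\sum\bar\ell_t\le6\Lambda+2\le8\Lambda$. Thus the phase has at most $16\Lambda$ mistakes, and the first parts of its sets have total volume at most $16V$.

\smallskip
\emph{A phase with $V\ge4T\,\opt^{\cP}_S(\alpha)$ never ends.} We have $\exp(-x/2)\le1-x/4$ on $[0,2]$. So the losses on day $t$ reduce the weight of the existing prior to at most $W(1-\bar\ell_t/4)$. If day $t$ is admitted, the new part of the prior adds at most $W/T$, because $z_t\notin U_t$ and losses are nonnegative. Initially $W=|I|$. After each day of the phase, therefore,
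\[
W\le|I|\exp\Big(1-\frac14\sum\bar\ell_t\Big).
\]

Let $e^\star$ be given by Lemma~\ref{lem:vote} for the current set $A$. It is built from $j\le s$ admitted points. Place these in the first $j$ coordinates in order of arrival, and let $\iota$ take values in $[j]$. This expert stands for $e^\star$ whatever its other coordinates are. (If $e^\star=\emptyset$, use the null index and $j=0$.) So the experts that stand for $e^\star$ have prior mass at least $\kappa^s$, and
\[
W\ge\kappa^s\exp(-\Loss(e^\star)/2).
\]
The truncation in step 2 never increases a loss, so $\Loss(e^\star)\le k+\lambda T\size_S(e^\star)\le k+\Lambda$. Comparing the two bounds on $W$ gives
\[
\sum\bar\ell_t\ \le\ 2(k+\Lambda)+4\big(\ln|I|+s\ln(1/\kappa)+1\big)\ \le\ 6\Lambda .
\]

\smallskip
\emph{Searching for the budget.} Let $\theta=\mu/129>2$. Run phases $i=1,2,\dots$ with budgets $V_i=wT\theta^i$. On reaching a phase with $V_i\ge T$, play $\cY$ on all remaining days, which costs volume at most $V_i$ and no mistakes.

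If $J$ is the last phase, then $V_{J-1}\le T\max\{4\opt^{\cP}_S(\alpha),w\}$, where $V_0=wT$. The total volume is at most
\[
wT+16\sum_{i=1}^JV_i\ \le\ wT+32\,\theta V_{J-1}\ \le\ 129\,\theta\,T\max\{\opt^{\cP}_S(\alpha),w\}.
\]
At most $\log(1/w)/\log\theta=O(L)$ phases make mistakes. Since $|I|=|\cP|s^s+1$, the bound $O(\Lambda L)$ is the one claimed.
\end{proof}

Finiteness of $\cX$ was used only to bound the volume of the second part of $C_t$. Suppose instead that $\cX$ is any measurable space, and that each $x_t$, given the past, has density at most $\rho$ with respect to a known distribution $\nu$. Take $\pi=\nu\otimes\vol$ and replace $|\cX|$ by $\rho$. Then that part has volume at most $w$ in expectation, and the rest of the proof is unchanged.

For a family $\cH$ of subsets of $\cZ$, define $\opt^{\cH}_S(\alpha)$ as for $\cC$, with $\size_S$ in place of $\vol$.

\begin{corollary}[Supervised VC Families]\label{cor:features-vc}
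Let $\cX$ be finite and let $\cH$ have VC-dimension at most $d$, where $d\ge1$. For $\mu\ge900$ and $T\ge2$, there is a deterministic algorithm that, on every sequence $S$, has average volume at most $\mu\max\{\opt^{\cH}_S(\alpha),w\}$ and makes $O\big((\alpha T+d\log T\cdot\log(dT|\cX|/w))\,L\big)$ mistakes.
\end{corollary}

\begin{proof}
Let $\eta=w/|\cX|$. By \citet{Hau95}, there is a subfamily $\cH_0$ with at most $e(d+1)(2e/\eta)^d$ members such that each $h\in\cH$ satisfies $\pi(h\triangle h_0)\le\eta$ for some $h_0\in\cH_0$. Let $P_{h_0}(B)$ be the first $h\in\cH$ that contains $B$ and satisfies $\pi(h\triangle h_0)\le\eta$, or $\cZ$ if there is none. By Fact~\ref{fact:vc}, these predictors have coverage $0.9$ for some $n=O(d)$. Let $\cP$ be their collection.

Suppose that $h^\star\in\cH$ misses at most $k$ inputs and is within $\eta$ of $h_0$. For every $B$ contained in $h^\star$, the set $P_{h_0}(B)$ is within $2\eta$ of $h^\star$. At each feature its volume therefore exceeds that of $h^\star$ by at most $2\eta|\cX|=2w$. Thus $\opt^{\cP}_S(\alpha)\le\opt^{\cH}_S(\alpha)+2w$. Apply Theorem~\ref{thm:features} with $\mu/3$.
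\end{proof}

\section{Lower Bounds for Arbitrary Sequences}

We show that both terms in Corollary~\ref{cor:vc} are needed. Since that corollary uses a predictor with $n=O(d)$, both terms in Theorem~\ref{thm:intro-main} are needed as well. The first case of the proof is the construction of \citet{Sri25}, included for completeness. The second case gives the dependence on $d$.

\begin{theorem}[Lower Bound for VC Families]\label{thm:lower}
Let $d\ge1$, $\mu\ge2$ and $w\le1/(18\mu)$. For all $\alpha$ and $T$ there is a family $\cC$ of subsets of $[0,1]$, of VC-dimension at most $d$, with the following property. Suppose a possibly randomized algorithm satisfies
\[
\E\vol(C_t)\le\mu\max\{\opt^{\cC}_S(\alpha),w\}\qquad\text{for all $S$ and $t$.}
\]
Then it makes $\Omega(\min\{T,(\alpha T+d)L\})$ mistakes in expectation on some fixed sequence.
\end{theorem}

\begin{proof}
In each case we draw a random input in rounds, independently of the algorithm. The input is cut off after $T$ days, or padded arbitrarily. The distribution of $C_t$ depends only on the prefix before day $t$, so it obeys the volume bound for every continuation of that prefix.

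\emph{Case $k\ge d$.} Let $K=\lfloor\log(1/w)/\log(2\mu)\rfloor=\Omega(L)$. Let $\cC$ consist of the intervals $I_j=[0,w(2\mu)^j]$ for $0\le j\le K$. Round $j\in[K]$ consists of $k$ uniform points from $I_j$. During round $j$, the prefix continued by zeros has at most $k$ points outside $I_{j-1}$. So the expected volume played is at most $\mu\vol(I_{j-1})=\vol(I_j)/2$, and each day is a mistake with probability at least $1/2$. This gives $\min\{T,kK\}/2$ expected mistakes, and $\alpha T+d\le3k$.

\emph{Case $k<d$.} Let $b=\lceil8\mu\rceil$ and $K=\lfloor\log(1/w)/\log(2b)\rfloor$. Since $2b\le18\mu\le1/w$, we have $K\ge1$ and $K=\Omega(L)$. Take $d$ complete $b$-ary trees of depth $K$. Assign to each node of depth $i\ge1$ an interval of length $w2^{i-1}/d$. The total length is $\frac w2\sum_{i=1}^K(2b)^i\le1$, so these intervals can be chosen disjoint in $[0,1]$.

A member of $\cC$ is obtained by choosing a path down from the root in each tree and taking the union of the intervals on these paths. Two points of the same tree cannot be shattered: if some member contains both, then every member containing the deeper one contains the other. So the VC-dimension is at most $d$.

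Start with a pointer at each root. Round $i\in[K]$ lasts $d$ days. On each day, choose uniformly a tree whose pointer has not moved in this round. Move the pointer to a uniform child, and draw $y_t$ uniformly from that child's interval.

During round $i$, the prefix has a continuation that lies inside a member of $\cC$ of volume at most $w2^i$. So the expected volume played is at most $\mu w2^i$. While more than $d/2$ pointers are unmoved, $y_t$ given the prefix is uniform on a set of volume at least
\[
\frac d2\cdot b\cdot\frac{w2^{i-1}}{d}\ \ge\ 2\mu w2^i .
\]
Each such day is a mistake with probability at least $1/2$, and these days make up at least half of every initial segment of the rounds. This gives $\min\{T,dK\}/4$ expected mistakes, and $\alpha T+d\le2d$.
\end{proof}

Finally, the supervised guarantees must depend on the feature space.

\begin{proposition}[Lower Bound for Unrestricted Features]\label{prop:features-lower}
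Let $\cY=[0,1)$ and $\alpha=0$. There is a feature set with $\log|\cX|=O(T\log(1/w))$ and a family $\cH$ of VC-dimension $1$ with the following property. Any algorithm whose expected average volume is at most $\mu\max\{\opt^{\cH}_S(0),w\}$ on all sequences makes at least $(1-\mu w)T$ expected mistakes on some sequence.
\end{proposition}

\begin{proof}
Divide $\cY$ into $b=\lceil1/w\rceil$ equal cells, and let $\cX$ be the set of strings over $[b]$ of length less than $T$. For $u\in[b]^T$, let $h_u$ contain $(x,y)$ if $x$ followed by the cell of $y$ is a prefix of $u$. As in the previous proof, no two points are shattered. Every $h_u$ has volume at most $w$ at every feature.

Draw the labels independently and uniformly, and let $x_t$ list the cells of the earlier labels. Some $h_u$ contains the whole sequence, so the algorithm's expected total volume is at most $\mu wT$. Since $y_t$ is uniform and independent of $C_t$, this also bounds the expected number of covered days.
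\end{proof}

\section{Future Directions}

\begin{itemize}
\item \emph{Computation.} Theorem~\ref{thm:oracle} needs an optimization oracle and about $d/w$ samples. Can the black-box reduction be carried out with polynomially many calls to $P$? For which geometric families can the running time be polynomial in $\log(1/w)$?

\item \emph{Sharper supervised bounds.} We do not know whether the factors of $\log T$ in Theorem~\ref{thm:features} are needed, and our proof does not allow $\mu$ close to $1$.

\item \emph{Other costs.} The swap argument uses that volume is a measure. Is there a similar reduction for other monotone costs, such as the cost of a downstream decision?
\end{itemize}

\end{document}
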